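# Minimax Limits of Learning-Curve Extrapolation for Large-Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pilot sample is often used to predict how well a classifier will perform once more data are collected. For species counting and for linear regression, such predictions provably reach well beyond the pilot. We show that no comparable distribution-free guarantee exists for support vector machines (SVMs) or logistic regression. With features in the unit ball and a penalty of order $1/n$, no procedure that sees $n$ examples can tell whether training on $(1+\delta)n$ examples will give an almost perfect classifier or a useless one. For the SVM we determine the minimax error of forecasting the test loss. It is of order $(\lambda n)^{-1/2}$ for every penalty $\lambda\in[1/n,1]$, and it is attained by predicting that the curve stays flat. The proofs use a recursive secret-sharing scheme that a margin classifier can decode at a constant cost per share.

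## 1 INTRODUCTION

Learning curves guide decisions about whether to collect more data. The usual practice is to train on subsamples, fit a parametric curve to the errors, and extend it (Cortes et al., 1993; Viering and Loog, 2023). Such a forecast is only as reliable as the assumed shape.

In some problems no shape has to be assumed. From $n$ observations of an arbitrary discrete distribution, the number of species still to be discovered can be predicted up to sample size of order $n\log n$ (Orlitsky et al., 2016; Valiant and Valiant, 2016). In linear regression, the best achievable error can be estimated from too few examples to learn a good predictor (Kong and Valiant, 2018). Kong and Valiant left more general losses and settings open, and expected that classification would need strong assumptions. This leads to two questions. *Can the learning curve of an SVM or of logistic regression be extrapolated at all without a model for the data? Is estimating their eventual performance any cheaper than attaining it?*

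We answer both questions negatively, in the standard setting of bounded features and a quadratic penalty.

**Contributions.**

1. **No extrapolation by any fixed factor.** For every $\delta>0$ and $\lambda\le c(\delta)/n$, two families of distributions generate indistinguishable pilots of size $n$. From sample size $(1+\delta)n$ on, the trained classifier has test loss and error at most $\delta$ in one family and at least $1-\delta$ in the other.
2. **The minimax rate for the SVM.** The best worst-case error in forecasting the test loss is $\Theta((\lambda n)^{-1/2})$. Consistent forecasts exist exactly when $\lambda n\to\infty$.
3. **Estimating learnability costs as much as learning.** It takes $\Theta(\gamma^{-2})$ examples to distinguish data separable with margin $\gamma$ from data on which no linear predictor noticeably improves on the loss of the zero predictor.

**Relation to prior work.** The closest distribution-free lower bounds come from support-size estimation. They lose a logarithmic factor, because discrete problems really can be solved with logarithmically fewer samples. They therefore leave room for extrapolation by a factor of order $\log n$. We lower that factor to $1+\delta$.

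**Takeaway.** For these classifiers, a forecast that improves on ordinary validation by more than a constant factor must use assumptions about the distribution.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the results, Section 5 interprets them, and Section 6 concludes. The proofs follow the references.

**Notation.** We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. Norms are Euclidean, $\mathrm{TV}$ is total variation distance, and $\mathbb F_q$ is the field with $q$ elements.

## 2 RELATED WORK

**Forecasting learning curves.** Viering and Loog (2023) survey parametric models of learning curves. Wei et al. (2022) estimate power-law exponents for kernel ridge regression using random matrix theory. A recent preprint (arXiv:2612.50236) studies what labelled pilot data reveal beyond the observed curve. Our lower bounds allow the forecaster to use the whole pilot, with unlimited computation.

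**Estimating the unseen.** Good and Toulmin (1956) extrapolated the species discovery curve by a factor of two. Orlitsky et al. (2016) and Valiant and Valiant (2016) reached a logarithmic factor, which the former showed to be optimal. This is a special case of our setting. With one-hot features, constant labels and penalty $1/N$, the test loss of an SVM trained on $N$ examples is the missing mass, whose mean is the slope of the discovery curve. Blais et al. (2021) used support-size estimation to prove lower bounds for distribution-free testing, including $\Omega(d/\log d)$ for halfspaces in dimension $d$.

**Estimating learnability.** Dicker (2014) and Kong and Valiant (2018) estimate unexplained variance from a number of examples sublinear in the dimension. The latter also treat classification with Gaussian features and a logistic link. They prove a linear lower bound for regression when the covariance and the norm of the predictor are unrestricted. Our hard instances must respect the norm budget set by the penalty.

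**Secret sharing and decoding.** We use polynomial secret sharing (Shamir, 1979), its ramp variant (Blakley and Meadows, 1984), and its error-correcting property (McEliece and Sarwate, 1981). We compose these as in concatenated codes (Forney, 1966), and decode with local configuration variables as in linear programming decoding (Feldman et al., 2005). Bogdanov et al. (2016) studied secret sharing with simple reconstruction as a form of indistinguishability.

**What is new here.** The reconstruction must be carried out by a regularized linear classifier. We build a scheme for which the squared norm of that classifier is only linear in the number of shares.

## 3 PRELIMINARIES

### 3.1 Regularized Margin Classifiers

**Assumption 3.1 (Data).** Examples $(x,y)$ are drawn independently from a distribution $P$ on $\{x\in\mathbb R^d:\|x\|\le1\}\times\{-1,1\}$. The dimension is arbitrary.

**Assumption 3.2 (Loss).** The loss $\ell:\mathbb R\to[0,\infty)$ is convex, nonincreasing and 1-Lipschitz, with $\ell(0)=1$ and $\ell(t)\to0$ as $t\to\infty$.

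**Interpretation.** The hinge loss $(1-t)_+$ gives the SVM. The loss $\log_2(1+2^{-t})$ gives logistic regression; other normalizations only change constants. The zero predictor has loss 1.

Let $L_P(w)=\mathbb E\,\ell(y\langle x,w\rangle)$, and let $\widehat L_N$ be its empirical version on $N$ examples. The trained classifier is

$$\widehat w_N=\arg\min_w\ \widehat L_N(w)+\frac\lambda2\|w\|^2 .$$

Comparison with $w=0$ gives $\|\widehat w_N\|\le\sqrt{2/\lambda}$. Its expected test loss and error are

$$R_P(N,\lambda)=\mathbb E\,L_P(\widehat w_N),\qquad \mathrm{Err}_P(N,\lambda)=\mathbb P\big(y\langle x,\widehat w_N\rangle\le0\big).$$

Since $\ell\ge1$ on $(-\infty,0]$, we have $\mathrm{Err}_P\le R_P$. We allow $N=\infty$, in which case empirical averages are replaced by expectations.

### 3.2 Forecasts from a Pilot Sample

A forecast $\widehat R$ is any function of $n$ examples from $P$. It may depend on $N$, $\lambda$, $\ell$ and $d$. The minimax error is

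$$\mathfrak M(n,N,\lambda)=\sup_d\ \inf_{\widehat R}\ \sup_P\ \mathbb E\,\big|\widehat R-R_P(N,\lambda)\big| .$$

The *flat forecast* trains with penalty $\lambda$ on $\lfloor n/2\rfloor$ pilot examples and reports the average loss on the others. It ignores $N$.

A *prior* is a finitely supported distribution over distributions. Its *pilot law* is obtained by drawing a distribution from the prior and then taking $n$ independent draws from that distribution.

## 4 LIMITS OF FORECASTING

### 4.1 Key Construction: A Hidden System of Inequalities

We regard a random vector $v$ as the constraint $\langle v,\omega\rangle\le0$. Its expected and empirical violations are

$$G(\omega)=\mathbb E\langle v,\omega\rangle_+,\qquad \widehat G_N(\omega)=\frac1N\sum_{i=1}^N\langle v_i,\omega\rangle_+ .$$

The next result gives a system whose feasibility is hidden from $n$ draws and determined by slightly more.

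**Proposition 4.1 (Hidden system).** For each $\delta\in(0,1]$ there is $C_0\ge1$ with the following property. For each $\eta\in(0,1)$ there is $C_1\ge1$ such that, for all large $n$, there exist a Euclidean space, a unit vector $e$, and two priors, labelled $+$ and $-$, on distributions of $v$, satisfying:

- **(a)** Under either prior, $\mathbb P(v=0)=1-\eta$, $\|v\|\le C_1\sqrt n$ and $|\langle v,e\rangle|\le C_1$.
- **(b)** The two pilot laws are within $1/n$ in total variation.
- **(c)** Every $+$ distribution has a vector $\omega^\star$ with $\langle e,\omega^\star\rangle=1$, $\|\omega^\star\|^2\le2$ and $G(\omega^\star)=0$.
- **(d)** Every $-$ distribution satisfies $\langle e,\omega\rangle\le20\,G(\omega)$ for all $\omega$.
- **(e)** For every distribution in either prior and every $N\ge(1+\delta)n$, there is a random variable $\xi\ge0$ with $\mathbb E\xi\le\eta$ such that
$$G(\omega)\le C_0\,\widehat G_N(\omega)+\xi\|\omega\|\qquad\text{for all }\omega .$$

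### 4.2 Main Result: Indistinguishable Pilots, Opposite Outcomes

**Theorem 4.2.** Let $\ell$ satisfy Assumption 3.2 and let $\delta\in(0,1/2)$. There are $c>0$ and $n_0$, depending only on $\ell$ and $\delta$, such that the following holds for $n\ge n_0$ and $0<\lambda\le c/n$. There are priors $\Pi_+$ and $\Pi_-$, whose pilot laws are within $1/n$ in total variation, such that for every $N\ge(1+\delta)n$:

1. Every $P$ in the support of $\Pi_+$ is linearly separable with margin $\sqrt\lambda$, and
$$\mathrm{Err}_P(N,\lambda)\le R_P(N,\lambda)\le\delta .$$
2. Every $P$ in the support of $\Pi_-$ satisfies
$$\inf_wL_P(w)\ge1-\delta,\qquad \mathrm{Err}_P(N,\lambda)\ge1-\delta .$$

In particular, $\mathfrak M(n,N,\lambda)\ge(\tfrac12-\delta)(1-\tfrac1n)$.

### 4.3 The Minimax Forecasting Error

**Theorem 4.3.** Let $1/n\le\lambda\le1$.

1. For every loss satisfying Assumption 3.2 and every $N\ge n\ge2$, the flat forecast has expected error at most $C/\sqrt{\lambda n}$, where $C$ is absolute.
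2. For the hinge loss and each $\delta\in(0,1/2)$, there are $c>0$ and $n_0$, depending only on $\delta$, such that
$$\mathfrak M(n,N,\lambda)\ge\frac{c}{\sqrt{\lambda n}}\qquad\text{for } n\ge n_0,\ N\ge(1+\delta)n .$$

A smaller penalty can be offset by shrinking the features, so $\mathfrak M$ is nonincreasing in $\lambda$. Hence, for the SVM with $\lambda\le1$ and $N\ge(1+\delta)n$, we have $\mathfrak M\to0$ if and only if $\lambda n\to\infty$.

**Corollary 4.4 (Estimating learnability).** Fix $\ell$ and $\delta\in(0,1/2)$. As $\gamma\to0$, $\Theta(\gamma^{-2})$ examples are necessary and sufficient to distinguish, with probability $2/3$, distributions separable with margin $\gamma$ from distributions with $\inf_wL_P(w)\ge1-\delta$.

## 5 DISCUSSION

### 5.1 A One-Level Example

The following sketch explains the construction. Share a bit among a constant number $q$ of symbols, so that the fraction of symbols seen in the pilot usually reveals nothing. Repeat this in order $n$ independent blocks. A linear program of size $O(n)$ decodes all the blocks. However, each block is revealed with a constant probability, so the pilot learns the bit from a few lucky blocks. Blocks of length $\log n$ would prevent this, but listing their configurations makes the program too large.

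We instead treat the secrets of the blocks as shares of further secrets. Level $j$ groups $q_j=2^{j-1}q$ of them. This has three effects:

1. The probability of a leak is roughly squared at each level, so $O(\log\log n)$ levels suffice.
2. Robustness decreases by a factor $1-2/q_j$ at level $j$, and these factors have a positive product.
3. The number of nodes decreases much faster than the program for one node grows, so all levels together cost a constant multiple of the first.

### 5.2 Implications for Data Collection

Under $\Pi_+$ the learning curve has an abrupt drop. For $h<n$, the quantity $R_P(h,\lambda)$ is the mean of a function of $n$ examples, and in our construction that function is $O(\sqrt n)$. Its average under $\Pi_+$ is therefore within $O(n^{-1/2})$ of its average under $\Pi_-$, which is at least $1-\delta$. At sample size $(1+\delta)n$ it is at most $\delta$. Sudden improvement that cannot be anticipated thus occurs even with fixed features and a strongly convex objective.

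Theorem 4.3 also limits bias correction. Jackknife, bootstrap and curve-fitting corrections cannot improve the worst-case order of the validation estimate for the SVM, even by a logarithm.

### 5.3 Limitations

The results are worst-case, and the constants deteriorate rapidly as $\delta\to0$. The hard instances contain a small constant fraction of examples with large scores, so the results do not exclude forecasting under moment or Gaussian assumptions. The error in Theorem 4.2 is that of the trained classifier, not that of the best halfspace. For logistic regression we determine the order of the pilot size needed for constant accuracy, but not the sharp rate as $\lambda n\to\infty$.

## 6 CONCLUSION

The logarithmic gain available in estimating the unseen does not extend to large-margin classification. Without distributional assumptions, forecasting the performance of an SVM or of logistic regression needs as many examples, up to constants, as reaching that performance. Two questions remain: the sharp rate for smooth losses, and how much extrapolation becomes possible when scores are uniformly bounded.

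---

# Supplementary Materials

Section A proves Proposition 4.1. Section B records two elementary reductions. Section C proves Theorem 4.2, and Section D proves Theorem 4.3 and Corollary 4.4. Auxiliary constants are local to each section.

## A Construction of the hidden system

### A.1 Parameters and hidden symbols

Put

$$p_0=1-e^{-(1+\delta/2)},\qquad p_1=1-e^{-(1+\delta)},\qquad \beta=\frac{p_1-p_0}4,\qquad C_0=\frac{16}\beta .$$

Choose a power of two $q$ so large that

$$q\ge\frac2\beta,\qquad 16q^2e^{-2\beta^2q}\le\frac12,\qquad \frac1{4\beta^2q}\le\frac\eta2 . \tag{1}$$

With $k=\lfloor(p_0+2\beta)q\rfloor$, we have

$$3\le k\le0.9q,\qquad k-1\ge(p_0+\beta)q,\qquad k+\beta q\le(p_1-\beta)q . \tag{2}$$

Set $q_j=2^{j-1}q$, $k_1=k$, and $k_j=3$ for $j\ge2$. Let $J=1+\lceil\log_2(3\log_2n)\rceil$.

Consider a forest with leaves at level 0 and roots at level $J$. A node $u$ at level $j\ge1$ has children $ua$, indexed by $a\in\mathbb F_{q_j}$. Each tree has $q^J2^{J(J-1)/2}=o(n)$ leaves. For large $n$ we can therefore choose the number of trees so that the total number $m$ of leaves lies in $[\theta n/2,\theta n]$. The constant $\theta\in(0,\eta/2]$ is fixed in Section A.5. The number of nodes at level $j$ is

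$$m_j=\frac{m}{q_1\cdots q_j}\le m\,2^{-j(j-1)/2}.$$

Each node at level $j$ carries a *symbol* in $\mathbb F_{q_{j+1}}$. A *configuration* at level $j\ge1$ is a polynomial $f$ over $\mathbb F_{q_j}$ of degree less than $k_j$. Fix a surjection $\mathbb F_{q_j}^2\to\mathbb F_{q_{j+1}}$, and let $\sigma(f)$ be its value on the coefficients of $f$ of degrees $k_j-1$ and $k_j-2$.

All roots receive symbol 1 under the prior $+$, and symbol 0 under the prior $-$. Going down the forest, each internal node $u$ independently draws $f_u$ uniformly among the configurations for which $\sigma(f_u)$ equals its symbol. Its child $ua$ receives the symbol $f_u(a)$.

We use two properties.

- **Privacy.** The lowest $k_j-2$ coefficients of $f_u$ are uniform and independent of the others. By interpolation, any $k_j-2$ or fewer children have independent uniform symbols, whatever the symbol of $u$.
- **Distance.** Two distinct configurations agree at no more than $k_j-1$ points.

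### A.2 The inequalities: proof of (a) and (c)

A vector $\omega$ consists of a real number $s$ and a real number $z_u(f)$ for each internal node $u$ and each configuration $f$ at its level. We use the Euclidean norm

$$\|\omega\|^2=s^2+\sum_{j=1}^J\frac{2^{-j}}{m_j}\sum_{u\text{ at level }j}\ \sum_fz_u(f)^2,$$

and identify linear forms with vectors through its inner product. Let $e$ be the unit vector with $\langle e,\omega\rangle=s$. The form $z_u(f)$ at level $j$ has norm $\sqrt{2^jm_j}$. Write

$$z_u^\uparrow(b)=\sum_{f:\,\sigma(f)=b}z_u(f),\qquad z_u^a(b)=\sum_{f:\,f(a)=b}z_u(f).$$

The following *public forms* do not depend on the hidden symbols.

| Type | Linear form | Range |
|---|---|---|
| Positivity | $-z_u(f)/m_j$ | $u$ at level $j\ge1$, all $f$ |
| Consistency | $\big(z_u^a(b)-z_{ua}^\uparrow(b)\big)/m_{j-1}$ | $u$ at level $j\ge2$, all $a,b\in\mathbb F_{q_j}$ |
| Cap | $\big(\sum_fz_u(f)-s\big)/m_1$ | $u$ at level 1 |
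| Root | $s-m_J^{-1}\sum_{u\text{ root}}z_u^\uparrow(1)$ | one form |

For an internal node define

$$\Delta_u(a)=\sum_{f:\,f(a)\ne f_u(a)}z_u(f).$$

Each leaf $i=ua$ has a *private form* $h_i=\Delta_u(a)/m$. It depends on the hidden variables only through the symbol of that leaf.

We now bound the total size of the public forms. Across these forms, the absolute coefficients of $s$ sum to 2. Those of a variable $z_u(f)$ at level $j$ sum to $3/m_j$, because each of the following contributes $1/m_j$:

- its positivity form;
- its cap form, or the consistency forms with its children;
- the root form, or the consistency form with its parent.

For a root variable the last contribution may be zero. The triangle inequality gives

$$S:=\sum_{\varphi\text{ public}}\Big(\frac{\|\varphi\|}{\sqrt m}+|\langle\varphi,e\rangle|\Big)\le4+3\sum_{j\ge1}q_j^{k_j}\,2^{j/2-j(j-1)/4}=:C_q . \tag{3}$$

The series converges, since $q_j^{k_j}=8^{j-1}q^3$ for $j\ge2$. The constant $C_q$ depends on neither $n$ nor $\theta$.

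The distribution of $v$ is as follows.

- For each leaf $i$, take $v=nh_i$ with probability $1/n$.
- For each public form $\varphi$, take $v=\varphi/p_\varphi$ with probability
$$p_\varphi=\frac{\eta-m/n}{S}\Big(\frac{\|\varphi\|}{\sqrt m}+|\langle\varphi,e\rangle|\Big).$$
- With the remaining probability $1-\eta$, take $v=0$.

Then

$$G=K+H,\qquad K(\omega)=\sum_{\varphi\text{ public}}\varphi(\omega)_+,\qquad H(\omega)=\sum_ih_i(\omega)_+ .$$

Since $m/n\le\eta/2$, a public draw satisfies

$$\|v\|\le\frac{2C_q\sqrt m}\eta,\qquad|\langle v,e\rangle|\le\frac{2C_q}\eta . \tag{4}$$

A private draw is orthogonal to $e$ and has norm at most $nq^k\sqrt{2m_1}/m\le q^k\sqrt{2n/\theta}$. This proves (a).

For (c), take $s=1$ and $z_u(f)=\mathbf 1\{f=f_u\}$. The squared norm is at most 2. Under the prior $+$, the positivity forms are nonpositive and all other forms vanish.

### A.3 Indistinguishability: proof of (b)

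Generate the draws by first choosing their indices: a leaf, a public form, or zero. The law of the indices does not depend on the hidden symbols.

Take a Poisson number of draws with mean $(1+\delta/2)n$. Each leaf is drawn at least once with probability $p_0$, independently of the others. Call such a leaf *exposed*. Call a node at level $j\ge1$ exposed if at least $k_j-1$ of its children are exposed.

Fix the indices. We claim that, for an unexposed node, the joint law of the symbols of the exposed leaves below it does not depend on its own symbol. This is vacuous for an unexposed leaf. For an internal node, the subtrees of its children are independent given the children's symbols. By induction, each unexposed child contributes a law that does not depend on its symbol. There are at most $k_j-2$ exposed children, and by privacy their symbols are independent and uniform. This proves the claim.

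Let $\pi_j$ be the probability that a node at level $j$ is exposed. Hoeffding's inequality and (2) give $\pi_1\le e^{-2\beta^2q}$. For $j\ge2$, a union bound over pairs of children gives $\pi_j\le q_j^2\pi_{j-1}^2$. Since $q_{j+1}=2q_j$,

$$4q_{j+1}^2\pi_j\le\big(4q_j^2\pi_{j-1}\big)^2 .$$

By (1), $4q_2^2\pi_1\le1/2$. Hence $\pi_J\le2^{-2^{J-1}}\le n^{-3}$.

There are at most $n$ roots. Outside an event of probability $n^{-2}+e^{-\Omega(n)}$, no root is exposed and there are at least $n$ draws. Given such indices, the first $n$ draws have the same law under both priors. This proves (b) for large $n$.

### A.4 Robust infeasibility: proof of (d)

For an internal node put

$$W_u=\sum_{f\ne f_u}z_u(f)_+,\qquad D_u=\sum_fz_u(f)_- .$$

Clearly $\Delta_u(a)\le W_u$. By the distance property, for $u$ at level $j$ and any $I\subseteq\mathbb F_{q_j}$,

$$\sum_{a\in I}\Delta_u(a)\ge(|I|-k_j+1)\,W_u-|I|\,D_u . \tag{5}$$

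Let $\overline W_j$ and $\overline D_j$ be the averages over level $j$. Then $\overline D_j$ is the contribution of the level-$j$ positivity forms to $K$. Let $E_j$ be the contribution of the level-$j$ consistency forms.

At level 1, summing (5) with $I=\mathbb F_q$ and using $k\le0.9q$ gives

$$\overline W_1\le10\,(H+\overline D_1).$$

Now let $j\ge2$. A configuration $f$ of the child $ua$ with $\sigma(f)\ne f_u(a)$ differs from $f_{ua}$. Therefore

$$\Delta_u(a)=\sum_{b\ne f_u(a)}z_u^a(b)\le W_{ua}+\sum_b\big(z_u^a(b)-z_{ua}^\uparrow(b)\big)_+ .$$

Averaging over $u$ and $a$ and applying (5), we get

$$\Big(1-\frac2{q_j}\Big)\overline W_j\le\overline W_{j-1}+\overline D_j+E_j .$$

Since $\prod_{j\ge2}(1-2/q_j)\ge1-2/q\ge1/2$, iteration yields

$$\overline W_J\le20\,(H+\overline D_1)+2\sum_{j=2}^J(\overline D_j+E_j).$$

Under the prior $-$, every root has symbol 0, so $z_u^\uparrow(1)\le W_u$. Thus $s$ is at most $\overline W_J$ plus the positive part of the root form. It follows that $s\le20G$.

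### A.5 Recovery from more draws: proof of (e)

For $N=\infty$ take $\xi=0$. Otherwise write $\widehat G_N=\widehat K+\widehat H$, separating public and private draws.

**Public forms.** Let $Z=\sup_{\|\omega\|\le1}(K-\widehat K)(\omega)\ge0$. We use the standard Rademacher bound: for a 1-Lipschitz function of $\langle v,\omega\rangle$ with $\|v\|\le B$, the expected one-sided uniform deviation over the unit ball is at most $2B/\sqrt N$ (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2, 26.9 and 26.10). With (4), it gives

$$\mathbb EZ\le4C_q\sqrt\theta/\eta .$$

By homogeneity, $K\le\widehat K+Z\|\omega\|$ for all $\omega$.

**Private forms.** Call a leaf *covered* if it is drawn at least $N/(16n)$ times. Then

$$\sum_{i\text{ covered}}(h_i)_+\le16\,\widehat H .$$

Each leaf is covered with probability at least $p_1$. Indeed, if $N\le16n$, one draw suffices, and the leaf is missed with probability at most $e^{-(1+\delta)}$. If $N>16n$, the Chernoff bound gives failure probability at most $e^{-N/(8n)}\le e^{-2}$.

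Call a level-1 node *good* if at least $k+\beta q$ of its children are covered. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the coverage indicators have nonpositive covariances. The number of covered children therefore has variance at most $q/4$. By Chebyshev's inequality, (1) and (2), the fraction $\rho$ of level-1 nodes that are not good satisfies $\mathbb E\rho\le\eta/2$.

For a good node, (5) applied to its covered children gives

$$W_u\le\frac1\beta\Big(\frac1q\sum_{a:\ ua\text{ covered}}\Delta_u(a)_++D_u\Big).$$

For any other level-1 node,

$$W_u\le\sum_fz_u(f)+D_u\le\|\omega\|+\Big(\sum_fz_u(f)-s\Big)_++D_u .$$

Averaging, we obtain $H\le\overline W_1\le\beta^{-1}(16\widehat H+K)+\rho\|\omega\|$. Consequently

$$G\le\frac{16}\beta\,\widehat G_N+\Big(\rho+\frac{2Z}\beta\Big)\|\omega\| .$$

Take $\xi=\rho+2Z/\beta$, and choose $\theta$ so small that $8C_q\sqrt\theta/(\beta\eta)\le\eta/2$. This completes the proof of Proposition 4.1. ∎

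## B Two elementary reductions

**Rescaling.** Let $\mu>0$, and let $g$ be a random vector with $\lambda\|g\|^2\le\mu$. Take an independent uniform sign $y$ and put $x=y\sqrt{\lambda/\mu}\,g$. Then Assumption 3.1 holds. Write the original weight vector as $\sqrt{\mu/\lambda}\,w$. The signed score becomes $\langle g,w\rangle$ and the penalty becomes $\frac\mu2\|w\|^2$. Below we specify distributions through these scores.

**Two priors.** We use Le Cam's argument. Suppose that $R_P\le a$ on the support of one prior and $R_P\ge a+\Delta$ on the support of another. For any forecast, $(\widehat R-a)_++(a+\Delta-\widehat R)_+\ge\Delta$. Integrating against the minimum of the two pilot laws gives

$$\mathfrak M\ge\frac\Delta2\,(1-\mathrm{TV}). \tag{6}$$

## C Proof of Theorem 4.2

### C.1 The distributions

A supporting line at zero gives $b\in(0,1]$ with $\ell(t)\ge1-bt$ for all $t$. Let $C_0$ be the constant of Proposition 4.1, and put

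$$\alpha=\frac\delta4,\qquad\varepsilon=\min\Big\{\frac\alpha4,\frac{b\delta}{2C_0}\Big\}.$$

Choose $\kappa\ge1$ with $\ell(\kappa)\le\varepsilon/2$, and set

$$\mu=\frac\varepsilon{9\kappa^2},\qquad M=\sqrt{2/\mu},\qquad\tau=\frac{\alpha b}{4\kappa},\qquad\Lambda=\frac{20C_0}b\Big(1+\frac1\tau\Big).$$

None of these depends on $\eta$, which we choose below with $\eta\le\delta/4$.

The weights are $w=(r,\omega)$ with $r\in\mathbb R$. Write $s=\langle e,\omega\rangle$ and $t=s-\tau r$. Draw $v$ as in Proposition 4.1. When $v=0$, use an independent coin to declare the example an *anchor*, so that anchors have total probability $\alpha$. The score is

$$r\quad\text{for an anchor},\qquad t-\Lambda\langle v,\omega\rangle\quad\text{for every other example}.$$

Here $\|g\|\le2+\Lambda C_1\sqrt n$, so rescaling applies whenever $\lambda\le c/n$ with $c$ small. The pilot is the same randomized function of $n$ draws of $v$ under both priors. By (b), the pilot laws are within $1/n$.

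### C.2 Population and empirical losses

Let $A(w)=\alpha\ell(r)+(1-\alpha)\ell(t)$. Assumption 3.2 gives

$$b\Lambda\langle v,\omega\rangle_+-t_+\ \le\ \ell\big(t-\Lambda\langle v,\omega\rangle\big)\ \le\ \ell(t)+\Lambda\langle v,\omega\rangle_+ . \tag{7}$$

In particular,

$$L_P(w)\le A(w)+\Lambda G(\omega). \tag{8}$$

Let $\widehat\alpha$ and $\widehat\eta$ be the empirical frequencies of anchors and of examples with $v\ne0$. The trained vector lies in the ball $\|w\|\le M$. On this ball, $\ell(r)$, $\ell(t)$ and $t_+$ lie in $[0,1+2M]$. Applying the lower bound in (7) to the examples with $v\ne0$, and then (e), gives on this ball

$$\widehat L_N(w)\ge A(w)+\frac{b\Lambda}{C_0}G(\omega)-\zeta, \tag{9}$$

where

$$\zeta=(1+2M)\big(|\widehat\alpha-\alpha|+2\widehat\eta\big)+\Lambda M\xi .$$

We have $\mathbb E\zeta\le(1+2M)(n^{-1/2}+2\eta)+\Lambda M\eta$. Choose $\eta$ small and $n_0$ large so that $\mathbb E\zeta\le\varepsilon\delta/2$.

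### C.3 The prior $+$

The vector $(\kappa,2\kappa\omega^\star)$ gives every example a score of at least $\kappa$, and its norm is at most $3\kappa$. In the original scale its norm is at most $\sqrt{\varepsilon/\lambda}$. The data are therefore separable with margin at least $\sqrt\lambda$.

Its empirical objective is at most $\ell(\kappa)+9\mu\kappa^2/2\le\varepsilon$, so $\widehat L_N(\widehat w_N)\le\varepsilon$. By (8) and (9),

$$R_P(N,\lambda)\le\frac{C_0}b\,(\varepsilon+\mathbb E\zeta)\le\delta .$$

### C.4 The prior $-$

By (d), $G(\omega)\ge s_+/20$. Also $\alpha\ell(r)\ge\tau r_-$ and $t_+\le s_++\tau r_-$. Using (7), we find for every $w$ that

$$\begin{aligned}
L_P(w)&\ge\alpha\ell(r)+(1-\alpha-\eta)(1-t_+)+b\Lambda G(\omega)-\eta t_+\\
&\ge1-\alpha-\eta-t_++\tau r_-+s_+\ \ge\ 1-\delta .
\end{aligned}$$

It remains to bound the classification error. The vector $(\kappa,0)$ has empirical objective at most

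$$1-\widehat\alpha+\tau\kappa+\varepsilon\le1-\frac\alpha2+\zeta . \tag{10}$$

Suppose that the trained vector has $t\ge0$.

- If $r\ge0$, then $t\le s$ and $r\le s/\tau$. Hence $A(w)\ge1-r-t\ge1-(1+1/\tau)s$.
- If $r<0$, then $\alpha\ell(r)\ge\alpha+\tau|r|$. Hence $A(w)\ge1+\tau|r|-t=1-s$.

Since $(b\Lambda/C_0)G\ge(1+1/\tau)s_+$, inequality (9) gives $\widehat L_N(\widehat w_N)\ge1-\zeta$ in both cases. Comparing with (10) forces $\zeta\ge\alpha/4$. By Markov's inequality, this has probability at most $\delta/2$.

When $t<0$, every non-anchor with $v=0$ is misclassified. Therefore

$$\mathrm{Err}_P(N,\lambda)\ge(1-\alpha-\eta)(1-\delta/2)\ge1-\delta .$$

The bound on $\mathfrak M$ follows from (6). ∎

## D Proofs of Theorem 4.3 and Corollary 4.4

### D.1 The flat forecast

This part is a standard stability argument. For a convex 1-Lipschitz loss and penalty $\frac\lambda2\|w\|^2$, training on $h$ examples satisfies

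$$\mathbb E\big[L_P(\widehat w_h)-\widehat L_h(\widehat w_h)\big]\le\frac4{\lambda h}$$

(Shalev-Shwartz and Ben-David, 2014, Corollary 13.6).

Let $F=L_P+\frac\lambda2\|\cdot\|^2$ and $\Gamma_h=F(\widehat w_h)-F(\widehat w_\infty)$. Empirical optimality of $\widehat w_h$ gives $\mathbb E\Gamma_h\le4/(\lambda h)$. Strong convexity gives $\|\widehat w_h-\widehat w_\infty\|\le\sqrt{2\Gamma_h/\lambda}$. Both vectors have norm at most $\sqrt{2/\lambda}$, so their penalties differ by at most $2\sqrt{\Gamma_h}$. Thus

$$\mathbb E\big|L_P(\widehat w_h)-L_P(\widehat w_\infty)\big|\le\frac4{\lambda h}+\frac4{\sqrt{\lambda h}} .$$

Apply this with $h=\lfloor n/2\rfloor$ and with $h=N$. Each validation loss lies within $\sqrt{2/\lambda}$ of 1, so validation adds expected error at most $2/\sqrt{\lambda n}$. Since $\lambda n\ge1$, part 1 follows.

### D.2 Lower bound for small penalties

We place the hidden system at the kink of the hinge, where it can be scaled down. We then couple it to a direction in which the weights are large, so that a change of order $\varepsilon^2$ in the objective changes the test loss by order $\varepsilon$.

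Let $\Lambda=30C_0$, $\mu=1/400$ and $\eta=10^{-4}/\Lambda$. With $C_1$ from Proposition 4.1, put

$$c_1=\frac{10^{-3}}{\Lambda C_1},\qquad\lambda_0=10^{-6}c_1^2,\qquad\varepsilon=\frac{c_1}{\sqrt{\lambda n}}\le c_1 .$$

In this subsection $1/n\le\lambda\le\lambda_0$.

**Step 1: the distributions.** The weights are $(r,\omega')$. We split the event $v=0$ at random into three types and assign the following scores.

| Example | Probability | Score |
|---|---|---|
| $v=0$, first type | $1/2$ | $r$ |
| $v=0$, second type | $1/4$ | $-r$ |
| $v=0$, third type | $p=1/4-\eta$ | $\mu(1+\varepsilon)\langle e,\omega'\rangle/p$ |
| $v\ne0$ | $\eta$ | $r-\mu\Lambda\varepsilon\langle v,\omega'-re\rangle$ |

By (a), the coefficient of $r$ in the last row lies in $[0,2]$, and $\|g\|\le2+\mu\Lambda\varepsilon C_1\sqrt n$. Hence $\lambda\|g\|^2\le\mu$, and rescaling applies. By (b), the pilot laws are within $1/n$.

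**Step 2: reduction of the objective.** Let $\mathcal E$ be the event that the four empirical frequencies are within $1/50$ of their means. Its complement has probability at most $8e^{-N/1250}$.

On $\mathcal E$, consider the objective as a function of $r$ with $\omega'$ fixed. For $r<1$ its slopes are at most $-0.48+0.27+\mu<0$. For $r>1$ they are at least $0.23-2(\eta+0.02)>0$. The trained vector therefore has $r=1$.

The trained vector has norm at most $\sqrt{2/\mu}$, so its score on the third type is at most $10\sqrt{2\mu}<1$. That hinge term is thus affine near the minimizer. By convexity, we may replace it by this affine function without changing the minimizer.

Write $\omega'=e+\varepsilon\omega$ and $s=\langle e,\omega\rangle$. Let $\widehat p$ be the frequency of the third type. Up to an additive constant, the objective at $r=1$ is $\mu\varepsilon^2\Psi(\omega)$, where

$$\Psi(\omega)=-Ts+\tfrac12\|\omega\|^2+\Lambda\widehat G_N(\omega),\qquad T=\frac{(1+\varepsilon)\widehat p/p-1}\varepsilon .$$

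Here $\mathbb ET=1$ and $\operatorname{Var}T\le20/(\varepsilon^2n)\le2\cdot10^{-5}$. On $\mathcal E$ we also have $|T|\le2/\varepsilon$.

Let $\widehat\omega$ minimize $\Psi$, and put $\widehat s=\langle e,\widehat\omega\rangle$. From $\Psi(\widehat\omega)\le0$ we obtain

$$\|\widehat\omega\|\le2|T|,\qquad\Lambda\widehat G_N(\widehat\omega)\le T^2/2 . \tag{11}$$

**Step 3: the two minimizers.** Suppose that $|T-1|\le1/2$.

Under the prior $+$, we have $\Psi(T\omega^\star/2)\le-T^2/4$. Hence $\widehat s\ge T/4\ge1/8$.

Under the prior $-$, properties (d) and (e) give $Ts\le\Lambda\widehat G_N(\omega)+30\xi\|\omega\|$. Hence $\Psi(\omega)\ge\frac12\|\omega\|^2-30\xi\|\omega\|$, and so $\|\widehat\omega\|\le60\xi$.

**Step 4: the test loss.** Put $L_0=\frac12+p-\mu(1+\varepsilon)$, which is the same under both priors, and define

$$X=\frac{L_0-L_P(\widehat w_N)}{\mu\varepsilon}.$$

On $\mathcal E$, direct substitution gives

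$$X=(1+\varepsilon)\widehat s-\varepsilon\Lambda G(\widehat\omega).$$

There are three error terms.

- On $\mathcal E$, (e) and (11) give $0\le\varepsilon\Lambda G(\widehat\omega)\le\varepsilon C_0T^2/2+4\Lambda\xi$. The right side has mean at most $10^{-3}$.
- The event $|T-1|>1/2$ has probability at most $10^{-4}$. On it, $(1+\varepsilon)|\widehat s|\le4|T|\le24(T-1)^2$. It therefore contributes at most $10^{-3}$ to the mean of $(1+\varepsilon)|\widehat s|$.
- Always $L_P(\widehat w_N)\le1+\sqrt{2/\lambda}$, so $|X|\le4\sqrt n/(\mu c_1)$. The complement of $\mathcal E$ contributes $o(1)$ to $\mathbb EX$, uniformly in $N$ and $\lambda$.

Together with Step 3, these give for large $n$

$$\mathbb EX\ge\frac1{10}\quad\text{for every }+\text{ distribution},\qquad\mathbb EX\le120\eta+10^{-3}+o(1)\le\frac1{20}\quad\text{for every }-\text{ distribution}.$$

The expected test losses under the two priors are thus separated by $\mu\varepsilon/20$. By (6), $\mathfrak M\ge c/\sqrt{\lambda n}$.

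### D.3 Lower bound for the remaining penalties

Let $\lambda_0\le\lambda\le1$. Use rescaling in dimension one with $\mu=1$, where $g=1$ with probability $p$ and $g=0$ otherwise. The minimizer of $\widehat p\,(1-w)_++w^2/2$ is $w=\widehat p$, so $R_P(N,\lambda)=1-p^2$ for every $N$.

Compare $p=1/2$ with $p=1/2+1/(10\sqrt n)$. The risks differ by at least $1/(10\sqrt n)$. By Pinsker's inequality, the pilot laws are within $1/2$ in total variation. Then (6) gives

$$\mathfrak M\ge\frac1{40\sqrt n}\ge\frac{\sqrt{\lambda_0}}{40\sqrt{\lambda n}} .$$

This completes the proof of Theorem 4.3. ∎

### D.4 Proof of Corollary 4.4

For the lower bound, apply Theorem 4.2 with $\lambda=\gamma^2$ and $n=\lfloor c/\gamma^2\rfloor$.

For the upper bound, choose $\kappa\ge1$ with $\ell(\kappa)\le1/8$, and set $\lambda=\gamma^2/(4\kappa^2)$. A distribution with margin $\gamma$ has a predictor of norm $\kappa/\gamma$ whose objective is at most $1/4$. Hence $R_P(\infty,\lambda)\le1/4$. Under the alternative, $R_P(\infty,\lambda)\ge1/2$. By part 1 of Theorem 4.3 and Markov's inequality, the flat forecast separates these cases with $O(1/\lambda)=O(\gamma^{-2})$ examples. ∎
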